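# THE EXACT COST OF THE METHOD OF PREFLOWS IN A LAYERED NETWORK

Claude

*Autonomous unpublished manuscript*

For layered networks with $n$ vertices, $p$ arcs, real capacities and prescribed arc lists, computing the dead-end flow of Karzanov's method is shown to take $\Theta(p\log(n^2/p))$ arithmetic operations and comparisons in the worst case. The lower bound holds for every algorithm with this output, and also for Dinic's depth-first flow. On networks with $p<2n$ it holds even if the algorithm may choose the lists itself.

**1.** A *layered network* is an oriented graph without parallel arcs, with $n$ vertices, $p$ arcs and positive real capacities. Its vertices are divided into layers $O_0=\{s\},O_1,\dots,O_k=\{t\}$. Every arc leads from one layer to the next, and every vertex lies on a path from $s$ to $t$. Thus $n-1\le p\le n^2/4$. A flow is *dead-end* (blocking) if it saturates an arc of every such path.

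Dinic [1] reduced the maximal flow problem to fewer than $n$ *phases*, each of which finds a dead-end flow. Karzanov [2] carried out a phase in $O(n^2)$ operations by means of preflows. Sleator and Tarjan [3] implemented Dinic's depth-first search in $O(p\log n)$ operations. Goldberg and Tarjan [4, 5] combined preflows with dynamic trees and found a dead-end flow in $O(p\log(n^2/p))$ operations. We ask whether a better implementation of either method could remove the logarithm.

The known lower bounds do not decide this. The extremal networks announced in [2], and those of Baratz [6] and Galil [7], count the steps of particular implementations. The logarithmic bound for dynamic trees [8] concerns arbitrary on-line sequences of requests, which a flow algorithm need not serve. Closest in spirit are results on the hardness of predicting what an algorithm does: the P-completeness of the lexicographically first dead-end flow [9], and the work of Disser and Skutella [10] on the simplex method.

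We prove the following.

- With prescribed lists, any algorithm that outputs the flow of either method makes $\Omega(p\log(n^2/p))$ comparisons, even if arithmetic is free and randomization is allowed (Theorem 1).
- If the algorithm may choose the lists after seeing the capacities, it still needs $\Omega(n\log n)$ comparisons on networks with $p<2n$ (Theorem 2).
- Karzanov's own flow can be found in $O(p\log(n^2/p))$ operations, so both bounds are exact (Theorem 3). This part adapts [4, 5].
- For Dinic's method the argument cannot be multiplied by the number of phases. One phase can require $2^{\Omega(p\log(n^2/p))}$ linear formulas, but $2^{O(np)}$ suffice for all phases together (Theorem 4).

The lower bounds concern the flows that these methods can produce. No superlinear bound is claimed for finding an arbitrary dead-end flow.

**2.** We define a class of processes containing both methods. Each vertex has a *list*, that is, an ordering of its outgoing arcs. A process maintains a function $g$ on the arcs, initially zero, and a set of *closed* vertices, initially empty. The *excess* of $v\ne s,t$ is its inflow minus its outflow. The source has an unlimited supply, and the sink is never regarded as having excess.

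An arc is *usable* if it is unsaturated and its head is not closed. The first usable arc of a list is the *current* arc. Two kinds of step are allowed.

*Push.* The source, or a vertex with excess, increases $g$ on its current arc by any positive amount that the excess and the capacity permit. The increase is recorded as an *addition* at the head.

*Balancing.* Let $v\neq s,t$ be a vertex that is not closed and has no usable arc, and suppose that no vertex of a later layer has excess. Then $v$ cancels its additions, latest first and the final one possibly in part, until its excess is zero. It then becomes closed. The excess may have been zero already.

A *run* is a finite sequence of steps after which no vertex has excess and $s$ has no usable arc. An unusable arc never becomes usable again, so the result of a run is a dead-end flow.

Karzanov's algorithm is a run divided into *iterations*. An iteration begins with a *completion*: the vertices are visited layer by layer, in a fixed order within each layer, and each pushes as much as it can. Then the vertices with excess in the last layer containing any are balanced. Dinic's search is also a run. It follows current arcs from $s$, closes the dead ends it meets, and on reaching $t$ pushes the bottleneck amount along the path.

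We consider two problems.

**Problem A.** Given a network and its lists, output the result of some run.

**Problem B.** Given a network, output the result of some run for some choice of lists.

Problem B includes every adaptive choice of arcs in which a vertex keeps to its chosen arc while that arc is usable. In neither problem is the algorithm required to perform a run.

The first lemma is essentially Lemma 2 of [2].

**Lemma 1.** *Suppose that at some moment no vertex of $O_d,O_{d+1},\dots$ has excess. Then the additions present at these vertices are never cancelled, even in part. In particular, a closed vertex never regains excess.*

*Proof.* We use descending induction on the layer. The sink cancels nothing. If the assertion holds for the layer after that of $v$, the outflow of $v$ never falls below its value at the given moment. That value equals the sum of the additions then present at $v$. Since later additions are cancelled first, these survive. ∎

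An *algorithm* may use real constants, the operations $+,-,\times,\div$, three-way comparisons and random choices. It has no other access to the capacities; in particular, it cannot take integer parts. It may depend on the graph in any way. On every input it must be correct with probability at least $1/2$. We count its comparisons in the worst case, by the usual argument on the leaves of a computation tree.

Let the capacities of a fixed graph be affine functions of a vector of parameters. A vector of rational functions of the parameters *serves* an open box if it is a correct output on a subset of the box of positive measure.

**Lemma 2.** *Suppose that there are $M$ boxes, and no vector of rational functions serves more than $\mu$ of them. Then every algorithm makes at least $\log_3(M/2\mu)$ comparisons.*

*Proof.* Choose a box uniformly, and a point uniformly in it. Fix the random choices of an algorithm that makes at most $D$ comparisons. There are at most $3^D$ sequences of outcomes, and for each the output is a fixed vector of rational functions. Outside at most $\mu3^D$ boxes the output is therefore wrong almost everywhere. Averaging over the random choices gives $1/2\le\mu3^D/M$. ∎

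We shall also use the fact that a rational function vanishing on a set of positive measure vanishes identically.

In both networks below the only arc leaving $s$ is $(s,h)$, of capacity $W$. Every other arc is either *narrow*, with a stated capacity, or *wide*, with capacity $W+1$. Every path from $s$ to $t$ contains a narrow arc, and the constant $W$ exceeds the sum of the narrow capacities.

A wide arc is never saturated. So until its head is closed, its tail can neither be closed nor use a later arc of its list. The arc $(s,h)$ is unsaturated at the end of a run, so $h$ is eventually closed.

**3. Description of the network for prescribed lists.** The flow will distribute numbers among buckets according to their keys. To reach all densities, $R$ rows work simultaneously, and each row is reused for $R$ batches of $q$ keys.

Let $R\ge1$, $q\ge2$ and $T=Rq$. For $1\le i,j\le R$ and $1\le l\le q$ there are parameters $\alpha_{ijl}$ and $\delta_{ijl}$. Each function $\pi$ from these triples to $\{1,\dots,q\}$ defines a box
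$$\pi(i,j,l)-\tfrac23<\alpha_{ijl}<\pi(i,j,l)-\tfrac13,\qquad \frac1{6R^2q}<\delta_{ijl}<\frac1{3R^2q}.$$
The sum of all the $\delta$'s is less than $1/3$. Put
$$\rho_{ijl}=q-\alpha_{ijl}-\sum_{l'\le l}\delta_{ijl'}>0 .$$

*Rows.* There are vertices $x_{il}$ for $1\le i\le R$ and $1\le l\le q+1$. A path of two wide arcs leads from each $x_{i,q+1}$ to $t$.

*Collectors.* There are vertices $y_{il}$ for $0\le i\le R$ and $2\le l\le q+1$, and a vertex $y_{01}$. A path of two wide arcs leads from each $y_{il}$ with $l\le q$ to $y_{i,l+1}$.

*Routes.* For each triple $(i,j,l)$ three routes leave $x_{il}$:

1. a route of capacity $\alpha_{ijl}$ to $x_{i,l+1}$;
2. a route of capacity $\delta_{ijl}$ to $y_{i,l+1}$;
3. a route of capacity $\rho_{ijl}$ to $x_{i,l+1}$.

They belong to *batch* $j$. Route number $e$ consists of two arcs of the stated capacity, through the middle vertex $m(l,e,(i+j)\bmod R)$. Each middle vertex lies on exactly one route of each batch. These routes belong to different rows, so there are no parallel arcs. The vertex $x_{il}$ lists its arcs by batch, and within a batch by route number. Middle vertices list their arcs by batch.

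*Buckets.* Vertices $w_1,\dots,w_{T+1}$ have arcs of capacity 1 to $t$. Each $y_{i,q+1}$ has wide arcs to $w_1,\dots,w_{T+1}$, listed in this order.

*Clock.* The vertex $h$ has wide arcs to $r_1,r_1',\dots,r_T,r_T'$, listed in this order. Each $r_\tau$ has an arc of capacity 1 to every $x_{i1}$, in any order. Each $r'_\tau$ has an arc of capacity 1 to $y_{01}$.

The network is layered, with $x_{il},y_{il}\in O_{2l+1}$. For an absolute constant $C$ it has at most $CRq$ vertices and $CR^2q$ arcs.

**Lemma 3.** *In the box of $\pi$, the result $f$ of any run satisfies*
$$f(y_{i,q+1},w_{(j-1)q+\theta})=\sum_{l:\ \pi(i,j,l)=\theta}\delta_{ijl}\qquad(1\le i,j\le R,\ 1\le\theta\le q).\tag{1}$$

*Proof.* Less than $T+1/3$ can reach the buckets, so they are never all closed. Hence no collector vertex is closed. Neither is any $x_{i,q+1}$.

At a middle vertex, and at $x_{il}$ with $l\le q$, the total incoming capacity equals the total outgoing capacity. We claim that such a vertex is closed only when all its incident arcs are saturated. By induction on time, its outgoing arcs are unusable only when saturated. When all of them are saturated, so are the incoming arcs, and the excess is zero. This proves the claim. These vertices therefore cancel nothing and fill their arcs in list order.

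It follows that the clock vertices are closed in the order of the list of $h$. Each receives flow only after its predecessor is closed, and saturates all its arcs before being closed itself. Call the period ending with its closing its *epoch*. At the end of an epoch there is no excess beyond $O_2$.

Consider the end of the epoch of $r_\tau$, where $\tau=(j-1)q+\theta$. We show by induction on $l$ that each $x_{il}$ has received the total capacity of its batches before $j$, and in addition the amount
$$A_{il}=\theta-\sum_{l'<l,\ \pi(i,j,l')\le\theta}\delta_{ijl'}.$$
This is clear for $l=1$. Assume it for $l$ and all $i$.

The amount $A_{il}$ is at most $\alpha_{ijl}+\delta_{ijl}+\rho_{ijl}$, with equality when $\theta=q$. So the arcs of earlier batches leaving $x_{il}$ are saturated, and those of later batches are empty. Each middle vertex consequently passes the flow of every route to the second arc of the same route.

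If $\theta<\pi(i,j,l)$, then $A_{il}<\alpha_{ijl}$ and route 2 is empty. Otherwise $A_{il}>\alpha_{ijl}+\delta_{ijl}$ and route 2 is saturated. This completes the induction. It also shows that during the epoch of $r_\tau$ the vertex $y_{i,q+1}$, $i\geq1$, receives exactly the right side of (1). During the epoch of $r'_\tau$ it receives nothing.

A bucket receives flow only after all earlier buckets are closed, and hence full. At both ends of the epoch of $r_\tau$, the total flow into the buckets lies in $[\tau-1,\tau-2/3)$. At both moments, therefore, the buckets before $w_\tau$ are full and those after it are empty. By Lemma 1, no arc into a bucket loses flow from the end of one epoch to the end of the next. So everything received in this epoch ends on arcs into $w_\tau$, and (1) follows. ∎

**Theorem 1.** *For all sufficiently large $n$ and all $p$ with $n\le p\le n^2/4$, there is a layered graph with lists, having at most $n$ vertices and $p$ arcs, on which Problem A requires $\Omega(p\log(n^2/p))$ comparisons.*

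*Proof.* A vector of rational functions that serves the box of $\pi$ satisfies (1) identically, and these identities determine $\pi$. Lemma 2, with $M=q^{R^2q}$ and $\mu=1$, gives the bound $\Omega(R^2q\log q)$. Take
$$R=\min\{\lfloor p/n\rfloor,\lfloor n/(2C)\rfloor\},\qquad q=\lfloor n/(CR)\rfloor\ge2 .$$
Then $CRq\le n$ and $CR^2q\le p$, while $R=\Theta(p/n)$ and $q=\Theta(n^2/p)$. ∎

**4. Description of the network for free lists.** The preceding network depends on its lists. If the algorithm chooses them, it can make any path come first, so a side exit cannot be delayed merely by its position in a list.

We delay it by another device. Two vertices with a common predecessor share a bottleneck, and each has its own side exits. Whichever comes second is reached only when the bottleneck is exhausted, and must then try its exits.

Let $q\ge2$. The parameters are $z$ and $\alpha_l,\beta_l$ for $1\le l\le q$. The numbers $\delta_l=100^{\,l-q-1}$ are now constants.

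*Clock.* The vertex $h$ has wide arcs to $r_1,\dots,r_{2q}$. Each $r_\tau$ has wide arcs to $r'_\tau$ and $r''_\tau$. Each of these two has an arc of capacity 1 to $x_0$ and a wide arc to $o_\tau$. The vertex $o_\tau$ has an arc of capacity $z$ to $y_1$. A wide arc leads from $x_0$ to $x_1$.

*Cells.* For $1\le l\le q$, cell $l$ joins $x_l,y_l$ to $x_{l+1},y_{l+1}$. Its other vertices are private to it, and we omit their index $l$. For all $i,j,m\in\{1,2\}$ it contains:

- wide arcs $x_l\to v_i\to u_{ij}\to a_i$, and an arc $(a_i,x_{l+1})$ of capacity $\alpha_l$;
- wide arcs $y_l\to y'\to y''\to b_m$, and an arc $(b_m,y_{l+1})$ of capacity $\beta_l$;
- an arc $(u_{ij},b_m)$ of capacity $\delta_l$, called a *probe*.

Wide arcs lead from $x_{q+1}$ and $y_{q+1}$ to $t$. The network is layered and has $22q+6$ vertices and $42q+4$ arcs.

Each cell has eight probes. All probes together have capacity less than $1/10$. Those of the cells before cell $l$ have total capacity less than $\delta_l/10$.

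Each bijection $\pi:\{1,\dots,q\}\to\{q+1,\dots,2q\}$ defines a box
$$|\alpha_l-2\pi(l)+\tfrac12|<\tfrac1{10},\qquad |\beta_l-\pi(l)-\tfrac32\delta_l|<\frac{\delta_l}{10},\qquad |z-1|<\frac{\delta_1}{20q}.$$
In this box
$$1.3\,\delta_l<\beta_l-\pi(l)z<1.7\,\delta_l,\tag{2}$$
$$2\alpha_l>4q,\qquad 2\beta_l>2qz+\tfrac1{10}.\tag{3}$$

Fix a point of the box, arbitrary lists, and a run. By the symmetries of the network we may name the vertices so that $h$ lists $r_1,r_2,\dots$ in order and $r_\tau$ lists $r'_\tau$ first. In each cell we may likewise suppose that $x_l$ lists $v_1$ first, $v_i$ lists $u_{i1}$ first, and $y''$ lists $b_1$ first. Nothing is assumed about the other lists.

**Lemma 4.** 1) *The vertices $x_l,y_l$, and the vertices $a_2,b_2$ of every cell, are never closed.*

2) *The vertices $r_1',r_1'',r_2',r_2'',\dots$ are closed in this order. Let epoch $\nu$ be the period ending with the $\nu$th of these closings. One unit enters $x_0$ in each epoch. The amount $z$ enters $y_1$ in each odd epoch, and nothing enters it in an even one. At the end of an epoch there is no excess beyond $O_3$.*

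*Proof.* 1) At most $4q$ can pass through $x_l$, and at most $2qz+1/10$ can reach $y_{l+1}$. By (3), the two arcs of capacity $\alpha_l$ are never both saturated, and the same holds for the two arcs of capacity $\beta_l$. Descending induction on $l$ shows that $x_l$ and $y_l$ are never closed. In particular, $a_i$ or $b_i$ is closed only if its outgoing arc is saturated.

The vertex $a_2$ receives flow only after $v_1$, and hence $a_1$, is closed. The vertex $b_2$ receives only probe flow until $b_1$ is closed. So neither saturates its outgoing arc.

2) A vertex of the sequence receives flow only after its predecessor is closed. It is itself closed only after saturating its arc to $x_0$. Before $r'_\tau$ is closed, $o_\tau$ must be closed, so $(o_\tau,y_1)$ is saturated in epoch $2\tau-1$. The last assertion is the condition for balancing a vertex of $O_3$. ∎

**Lemma 5.** *Consider cell $l$, and put $\nu=2\pi(l)$.*

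1) *Before epoch $\nu$, only the probes leaving $u_{11}$ can carry flow.*

2) *By the end of epoch $\nu$, both $u_{11}$ and $u_{12}$ are closed.*

3) *The flow on the probes changes only in epochs 1 and $\nu$. At the end of any epoch, each probe is empty or unusable.*

*Proof.* At the end of any epoch $\sigma$, the total flow through $a_1$ and $a_2$ lies in $(\sigma-1/10,\sigma]$.

Since $\nu-1<\alpha_l$, none of $a_1,u_{11},v_1$ is closed before epoch $\nu$. This gives 1). The vertex $u_{11}$ pushes to $a_1$ already in epoch 1. The probes preceding $a_1$ in its list are thus unusable by the end of that epoch. The probes following $a_1$ are untouched before epoch $\nu$.

Since $\nu-1/10>\alpha_l$, the vertex $a_2$ has received flow by the end of epoch $\nu$. Hence $v_1$ is closed, which gives 2) and makes the probes of $u_{11}$ and $u_{12}$ unusable.

As $a_2$ is never closed, neither is $u_{21}$, and $u_{22}$ never receives flow. So $u_{21}$ has pushed to $a_2$ in epoch $\nu$. Its probes preceding $a_2$ are then unusable, and the others are never used. Finally, Lemma 1 excludes the cancellation of an addition made in an earlier epoch. This gives 3). ∎

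Let $F_l$ be the final flow on the arc $(y'',b_1)$ of cell $l$.

**Lemma 6.** *There are integers $0\le m_{lj}\le8$ such that*
$$F_l=\pi(l)\,z+\sum_{j<l,\ \pi(j)<\pi(l)}(\beta_j-F_j)+\sum_{j<l}m_{lj}\delta_j.\tag{4}$$

*Proof.* Put $\nu=2\pi(l)$. Before epoch $\nu$, the inflow of $b_1$ is at most $\pi(l)z+\delta_l/10+\delta_l$, by Lemmas 4 and 5. By (2) this is less than $\beta_l$, so $b_1$ is not yet closed. At the end of epoch $\nu-1$ we therefore have
$$g(y'',b_1)=\pi(l)z+(\text{the flow on the probes of cells }1,\dots,l-1).\tag{5}$$

During epoch $\nu$ nothing enters $y_1$, because $\nu$ is even. The probes of the other cells do not change, because $\pi$ is injective. By Lemma 1 no older addition is cancelled. Thus $y''$ acquires no excess, and $g(y'',b_1)$ stays constant throughout the epoch.

At the end of the epoch the probes $(u_{11},b_1)$ and $(u_{12},b_1)$ are unusable. If $b_1$ were not closed, both would be saturated. Its inflow would then be at least $\pi(l)z+2\delta_l>\beta_l$, although it has no excess. Hence $b_1$ is closed in epoch $\nu$, the value (5) is $F_l$, and from then on the probes into $b_1$ carry $\beta_l-F_l$ in total.

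At the end of an epoch, a probe whose head is not closed is empty or saturated. So the total probe flow of cell $j$ is an integer multiple of $\delta_j$ at the ends of the epochs before $2\pi(j)$. From the end of epoch $2\pi(j)$ on, it is $\beta_j-F_j$ plus such a multiple. Substitution in (5) gives (4). ∎

**Theorem 2.** *For every $q\ge2$ there is a layered graph with $n=22q+6$ vertices and fewer than $2n$ arcs on which Problem B requires at least $\log_3(q!/2^{q+1})=\Omega(n\log n)$ comparisons.*

*Proof.* Let a vector of rational functions serve the box of $\pi$. There are $2^q$ ways to specify which vertex of each cell is $b_1$, and finitely many choices of the integers $m_{lj}$. For one of these possibilities the equations (4) hold on a set of positive measure, and hence identically.

By induction, each $F_l$ is then an affine function of $z,\beta_1,\dots,\beta_{l-1}$. The functions
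$$1,\quad z,\quad \beta_1-F_1,\quad\dots,\quad\beta_q-F_q$$
are therefore linearly independent. By (4), $\pi(l)$ is the coefficient of $z$ in the unique expansion of $F_l$ in these functions. So the vector and the choice of the vertices $b_1$ determine $\pi$. Apply Lemma 2 with $M=q!$ and $\mu=2^q$. ∎

**5. Upper estimate of the number of operations.** We now reproduce Karzanov's flow at the cost given by Theorem 1. Trees of limited size, and the way the pushes are counted, are due to Goldberg and Tarjan [4, 5]. What must be added is a means of cancelling additions in the right order.

There are at most $n$ iterations, since each except the last closes a new vertex. The *stamp* of an arc is the pair consisting of the last iteration in which its flow increased and the total increase in that iteration.

**Lemma 7.** 1) *The result of a completion does not depend on the order or the sizes of its pushes.*

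2) *The result of balancing $w$ in Karzanov's algorithm is determined by the excess of $w$ and the stamps of its incoming arcs.*

*Proof.* 1) No vertex is closed during a completion. Hence the total amount that a vertex receives determines how it fills its list. Use induction on the layer.

2) After a layer $O_d$ is balanced, there is no excess from $O_d$ on, and the only excess able to move is in $O_{d-1}$. So the last iteration in which $w$ received flow began with no excess in the layer of $w$ or beyond. By Lemma 1, only additions of that iteration are cancelled. There is at most one per arc, and they were made in the fixed order of their tails. ∎

**Theorem 3.** *For given lists and a given order within each layer, Karzanov's dead-end flow can be computed deterministically in $O(p\log(n^2/p))$ operations.*

*Proof.* Put $K=\lceil n^2/p\rceil$. We keep a forest of current arcs, directed towards the roots, in which every tree has at most $K$ vertices. Dynamic trees [3, 4] support the following in amortized time $O(\log K)$:

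- linking, cutting, and finding the root and size of a tree;
- reading the data of an arc;
- adding an amount of flow along the path from a vertex to its root;
- finding the first arc of that path whose residual capacity is at most a given number.

Stamps are updated along a path in the same deferred way as flows. Indeed, two stamps combine associatively: the later iteration prevails, and for equal iterations the amounts are added.

To *deliver* an amount $\varepsilon$ at $v$, cut the first arc of residual capacity at most $\varepsilon$ on the path from $v$ to its root, if there is one. Then push $\varepsilon$ from $v$ to its present root. That root becomes *active*, unless it is $t$. Initially only $s$ is active.

A completion repeatedly processes an active vertex $x$ of the earliest layer, which then ceases to be active. While $x$ has excess and a current arc $(x,w)$, it pushes as much as possible along that arc, and the amount is delivered at $w$. If the last push leaves its arc unsaturated, we link $x$ to $w$, provided their trees then have at most $K$ vertices together. If $x\ne s$ is left with excess, it is put on a stack unless it is already there. Each vertex is processed at most once per iteration.

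The stack is ordered by layer, so the vertices to be balanced are on top. For each of them we cut the incoming tree arcs and cancel additions according to the stamps. This takes $O(p)$ tree operations in all. The returned amounts are delivered at the tails when the next iteration begins. By Lemma 7, the procedure computes the required flow.

An arc cut by a delivery is saturated when its tail is next processed. An arc cut by a balancing has a closed head. So each arc is linked at most once and cut at most once. There are also at most $p$ saturating pushes and at most $p$ returned amounts.

It remains to count the nonsaturating pushes from a processed vertex $x$ that are not followed by a link. Let $r$ be the root reached by the ensuing delivery.

If $r=t$ or $r$ was already active, the number of active vertices falls by one. This number is increased only by saturating pushes and returned amounts. So this case occurs $O(p)$ times.

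Otherwise $r$ becomes active, and one of $x,r$ is the root of a tree with more than $K/2$ vertices. In one iteration a vertex plays each of the two parts at most once. At most $2n/K$ such roots exist when the iteration begins, and each link or cut creates at most one more. So this case occurs $O(n^2/K+p)=O(p)$ times.

To select active vertices, keep a set for each layer, and a heap of the nonempty layers for each block of $K$ consecutive layers. An update costs $O(\log K)$, and scanning the blocks costs $O(n/K+1)$ per iteration. The total cost is $O(p\log K)$. ∎

**6. The succession of phases.** One might expect Theorem 1 to extend to a bound $\Omega(np\log(n^2/p))$ for the whole computation of a maximal flow. For Dinic's method, counting formulas cannot give this. Our networks use paths on which many arcs compete to be saturated, and such paths cannot be restored in a few phases.

Consider an arbitrary network. Starting from zero, the flow is repeatedly augmented by the bottleneck amount along a shortest residual path. Let $G_D$ be the residual graph at the first moment when the distance from $s$ to $t$ is at least $D$. We use two standard facts [1, 11]. Distances from $s$ and distances to $t$ never decrease. Every augmenting path of length $D$ is a shortest path of $G_D$.

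Let $P$ be an augmenting path of length $D$. The *age* of an arc of $P$ is the least $i\ge1$ such that its reverse lay on an augmenting path of length $D-i$. If there is no such $i$, the age is infinite.

**Lemma 8.** *Fewer than $(3/2)^i$ arcs of $P$ have age at most $i$.*

*Proof.* Let $d_i(v)$ and $d_i'(v)$ be the distances from $s$ to $v$ and from $v$ to $t$ in $G_{D-i}$. On $P$ they are finite and do not increase with $i$.

Deleting the arcs of age at most $i$ divides $P$ into $L_i$ segments, some of which may be single vertices. Every remaining arc is present in $G_{D-i}$, since no augmentation between $G_{D-i}$ and $G_D$ could have created it. So for a segment $I$ from $a$ to $b$, with $|I|$ arcs, the quantity
$$d_i(a)+|I|+d'_i(b)-(D-i)$$
is nonnegative. Let $S_i$ be the sum of these quantities. Then $S_0=0$ and $L_0=1$.

Pass from $i-1$ to $i$. Before the new deletions, each of the $L_{i-1}$ terms rises by at most 1. If $(u,v)$ has age $i$, then $d_i(v)+1+d'_i(u)=D-i$. Deleting it therefore changes the sum by
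$$d'_i(u)+d_i(v)-1-(D-i)=-2 .$$
Consequently
$$0\le S_i\le\sum_{j<i}L_j-2(L_i-1).$$
Induction gives $L_i\le(3/2)^i$, and the number of deleted arcs is $L_i-1$. ∎

The *history* of a computation is its sequence of augmenting paths, each with the set of arcs that it saturates. In Dinic's search with fixed lists, the next path is determined by the history so far.

**Theorem 4.** *Fix a graph with $n$ vertices and $p$ arcs, and a rule that chooses a shortest augmenting path from the history alone. Over all positive capacities there are only $2^{O(np)}$ histories. Hence the resulting maximal flow is always given by one of $2^{O(np)}$ linear maps of the capacities.*

*Proof.* We encode a history one augmentation at a time. The decoder knows the next path and the ages of its arcs. Order these arcs by age, breaking ties by position. Record the rank of each saturated arc in a self-delimiting binary code, with one further bit to mark the last of them. By Lemma 8 an arc of age $i$ costs $O(i)$ bits. In any case an arc costs $O(\log n)$ bits.

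Let one of the $2p$ possible residual arcs be saturated by paths of lengths $D_1<D_2<\cdots<n$. Its reverse is used between any two of these saturations. So for $j\ge2$, its age at the $j$th saturation is at most $D_j-D_{j-1}$. The arc thus costs $O(n)$ bits in all, and the whole code has $O(np)$ bits. Given the history, every augmentation amount is a fixed linear function of the capacities. ∎

Some restriction on the output is necessary for the method of Theorems 1 and 2. A maximal flow is dead-end, and one can always be chosen at a vertex of the flow polytope, where it is given by one of at most $3^p$ linear maps. For arbitrary dead-end flows Lemma 2 therefore yields at most a linear bound. We have not determined the cost of Problem B at intermediate densities, nor whether Theorem 4 can be turned into an implementation of Dinic's method in $O(np)$ operations.
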